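# Acceleration Survives Noise: The Price of Adversarial Errors in the Order Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

The Order Oracle of Lobanov, Gasnikov and Krasnov compares two function values up to an adversarial error $\Delta$. Their accelerated theorem covers only $\Delta=0$, and later accelerated comparison methods do not treat this noise either. We prove their accelerated rate for $\Delta>0$, with arbitrary coordinate smoothness constants. We also prove a lower bound, which matches our noise term up to logarithms when the normalized constants are equal. For smooth strongly convex functions with condition number $6\le\kappa\le d^2$, and for $\Delta\lesssim\varepsilon/\max\{\kappa,\sqrt{d\kappa}\}$, the number of comparisons needed against an adaptive adversary is
$$\tilde\Theta\big(d\sqrt\kappa+d^2\kappa^2\Delta^2/\varepsilon^2\big).$$
Thus, up to logarithms, the accelerated rate is attainable exactly until $\Delta\approx\varepsilon/(\sqrt d\,\kappa^{3/4})$.

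## 1 Introduction

In many black-box problems the objective is a preference. A judge can say which of two candidates is better, but is unreliable when they are close. We study the problem
$$\min_{x\in\mathbb R^d}f(x)\tag{1}$$
when $f$ is accessible only through the *Order Oracle* of [1]:
$$\phi(x,y)=\operatorname{sign}[f(x)-f(y)+\delta],\qquad|\delta|\le\Delta.\tag{2}$$
An adversary chooses $\delta$, knowing $f$, the current query and all earlier ones. This includes every fixed noise function $\delta(x,y)$.

Lobanov, Gasnikov and Krasnov [1] give a non-accelerated method that tolerates noise. Their main result, Theorem 4.1, is an accelerated rate for $\Delta=0$ with exact line searches. We ask how much noise is compatible with that rate, and what further noise costs.

**Table 1.** Bounds for strongly convex functions, without logarithmic factors. Notation: $K=S_{\alpha/2}/\sqrt{\mu_{1-\alpha}}$, $S=S_\alpha/\mu_{1-\alpha}$, $H=\min\{d\kappa,K^2\}$. The standard smooth class has $K=d\sqrt\kappa$ and $S=H=d\kappa$.

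| Reference | Oracle calls | Noise covered | Noise covered, standard class |
|---|---|---|---|
| OrderRCD [1] | $S$ | $\varepsilon/S$ | $\varepsilon/(d\kappa)$ |
| OrderACDM [1] | $K$ | $0$ | $0$ |
| FOCUS [3] | $d\sqrt\kappa$ | $0$ | $0$ |
| Theorem 3.1 | $K$ | $\varepsilon\sqrt{K/(HS)}$ | $\varepsilon/(\sqrt d\,\kappa^{3/4})$ |
| Theorem 3.1 | $K+HS\Delta^2/\varepsilon^2$ | $\varepsilon/\sqrt S$ | $\varepsilon/\sqrt{d\kappa}$ |
| Theorem 4.1 (lower bound) | $\kappa K^2\Delta^2/\varepsilon^2$ | $\varepsilon/\kappa$ | $\varepsilon/\kappa$ |

### 1.1 Our contributions

- We attain the accelerated complexity of [1] with a noisy oracle, counting every comparison (Theorem 3.1). Up to logarithms, the method always tolerates at least as much noise as the *non-accelerated* guarantee of [1]. On the standard class it tolerates $\sqrt d\,\kappa^{1/4}$ times more.
- The same method handles still larger noise, at an additive cost quadratic in $\Delta/\varepsilon$.
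- We prove a lower bound for randomized methods with unrestricted queries (Theorem 4.1). It matches the additive cost for $\alpha=0$ with any $L_i$, and on the standard class.

### 1.2 Main assumptions and notations

**Notation.** Fix $\alpha\in[0,1]$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_{[1-\alpha]}^2=\sum_iL_i^{1-\alpha}x_i^2$, and $S_\alpha=\sum_iL_i^\alpha$. The minimizer is $x^*$, and $f^*=f(x^*)$. An *$\varepsilon$-solution* is a point $x$ with $f(x)-f^*\le\varepsilon$.

Our assumptions are those of Theorem 4.1 in [1].

**Assumption 1.1.** For all $x,h,i$, we have $|\nabla_if(x+h\mathbf e_i)-\nabla_if(x)|\le L_i|h|$.

**Assumption 1.2.** With $\mu=\mu_{1-\alpha}>0$, for all $x,y$,
$$\tfrac{\mu}2\|y-x\|_{[1-\alpha]}^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac{L_{[1-\alpha]}}2\|y-x\|^2_{[1-\alpha]}.$$

For $E>0$, consider $f/E$ in the variables $\sqrt{\mu L_i^{1-\alpha}/E}\,x_i$. We call this the *normalization at scale $E$*. The normalized function is $1$-strongly convex and $\kappa$-smooth in the Euclidean norm, with coordinate constants $\ell_i\ge1$, where
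$$\ell_i=L_i^\alpha/\mu,\qquad\kappa=L_{[1-\alpha]}/\mu .$$
We may assume $\ell_i\le\kappa$, since truncating $\ell_i$ at $\kappa$ only improves Theorem 3.1. Put
$$K=\sum_i\sqrt{\ell_i},\qquad S=\sum_i\ell_i,\qquad H=\min\{d\kappa,K^2\},\qquad\mathcal L=1+\ln K.$$
Then
$$d\le K\le S\le H\le K^2\le dS.\tag{3}$$
The *standard class* is the case $\ell_1=\dots=\ell_d=\kappa$.

### 1.3 Paper organization

Section 2 reviews earlier work. Section 3 presents the method and Section 4 the lower bound. Section 5 discusses limitations, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Related Works

**Algorithms with Order Oracle.** Jamieson et al. [4] use comparisons in coordinate line searches, and Saha et al. [5] use them to orient random directions. After [1], Richtárik and Mahran [2] obtained an accelerated rate for smooth convex functions. They also allow answers that are correct with a fixed probability above $1/2$, and repair these by voting. Voting does not help with (2). Lobanov [3] reached $O(d\sqrt\kappa\log(F_0/\varepsilon))$ exact comparisons without line search, where $F_0$ is the initial gap. To our knowledge, no accelerated guarantee was available for (2) with $\Delta>0$.

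**Acceleration.** The rate $K$ and the weights $\sqrt{\ell_i}$ come from accelerated coordinate descent [6, 7]. Choosing the momentum by a low-dimensional search goes back to Nemirovski; see [8]. Comparison methods that balance descent against progress measured by normalized gradients appear in [2, 3]. We use these ideas, together with the signed directions of [5] and Gaussian probes as in [9].

**Noise and lower bounds.** Acceleration with bounded noise in function *values* is studied in [10], and limits on such noise in [11, 12]. Shamir [13] proves lower bounds quadratic in $d$ for stochastic noise. Dorn et al. [14] prove an $\Omega(d\min\{d,\sqrt\kappa\})$ bound for exact values. Selection from imprecise comparisons, including the round-robin rule used below, is studied in [15].

## 3 Accelerated Method

A coordinate line search can miss a partial derivative of size $\sqrt{\ell_i\Delta}$, which explains the tolerance $\varepsilon/S$ in [1]. Dense Gaussian probes do better, because the second-order terms at two independent probes nearly cancel. However, their comparison reflects gradients throughout a neighborhood, and one momentum search at the center does not control all of them.

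We therefore *compare segments*. We translate the whole momentum segment $[x_k,z_k]$ by two random vectors, minimize along both copies, and compare the results.

Let $\mathrm{LS}(I)$ denote the ternary search on a segment $I$ described in Appendix A.2. It uses $O(\mathcal L)$ comparisons. An oracle answer $0$ is always read as $+1$. Let $w_i$ be $\sqrt{\ell_i}$ clipped to $[K/d,\,S/K]$, and let $M=\operatorname{diag}(w_i^{-1/2})$. For a parameter $\Gamma\ge1$, put $c_0=10^{-3}$ and
$$m=\Big\lfloor\frac{K^2}H\Big\rfloor,\quad N=\Big\lceil\frac{80K\Gamma^2}{c_0m}\Big\rceil,\quad\sigma=\frac{c_0\Gamma}{2\sqrt H},\quad\gamma=\frac{c_0\Gamma}K,\quad\eta=\frac{c_0}{K\Gamma}.$$

> **Algorithm 1: Segment Comparison Method** (normalized variables)
>
> **Input:** $x_0=z_0$ and $\Gamma$.
>
> **For** $k=0,\dots,N-1$:
> 1. Set $I_k=[x_k,z_k]$ and $y_k=\mathrm{LS}(I_k)$.
> 2. For $j=1,\dots,m$ in turn, draw fresh independent $u,u'\sim\mathcal N(0,I_d)$. Set $\omega_j=(u-u')/\sqrt2$ and $s_j=\phi\big(\mathrm{LS}(I_k+\sigma Mu),\,\mathrm{LS}(I_k+\sigma Mu')\big)$.
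> 3. Set $v=\sum_js_j\omega_j$.
> 4. Set $x_{k+1}=\mathrm{LS}(I_k-\gamma Mv)$. If $\|x_{k+1}-x_0\|>3$, replace it by $x_0$.
> 5. Let $z_{k+1}$ be the projection of $z_k-\eta M^{-1}v$ onto $\{z:\|z-x_0\|\le\sqrt2\}$.
>
> **Return** the winner of a balanced knockout tournament among $y_0,\dots,y_{N-1}$.

The *restarted method* has $R=\lceil\log_2(F_0/\varepsilon)\rceil$ stages, with scales $E=F_0,F_0/2,\dots$. Each stage normalizes at scale $E$ and runs Algorithm 1 from the current point $r=\lceil\log_2(R/\beta)\rceil$ times, with
$$\Gamma=\max\Big\{1,\ \frac{50\mathcal L}{c_0^2}\sqrt{\frac{HS}K}\,\frac\Delta E\Big\}.\tag{4}$$
It then compares all pairs of outputs and keeps one with the most wins.

**Theorem 3.1.** *Let Assumptions 1.1 and 1.2 hold. Suppose $f(x_0)-f^*\le F_0$, $0<\varepsilon<F_0$, $0<\beta\le1/2$, and*
$$\Delta\le\frac{c_0^2}{50}\cdot\frac{\varepsilon}{\mathcal L^{3/2}\sqrt S}.$$
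*Against every adversary, the restarted method returns an $\varepsilon$-solution with probability at least $1-\beta$. On every execution, its number of oracle calls is*
$$T=O\Big(r\mathcal L\Big[KR+\mathcal L^2HS\frac{\Delta^2}{\varepsilon^2}\Big]+r^2R\Big).$$

Up to factors polynomial in $\mathcal L$ and $r$, this is
$$\frac{S_{\alpha/2}}{\sqrt{\mu_{1-\alpha}}}\Big\lceil\log_2\frac{F_0}\varepsilon\Big\rceil+HS\frac{\Delta^2}{\varepsilon^2}.$$
The first term is the accelerated complexity of [1]. It dominates up to the noise level
$$\Delta_*=\varepsilon\sqrt{\frac K{HS}}\ \ge\ \frac\varepsilon{\sqrt{KS}}\ \ge\ \frac\varepsilon S .$$
The last quantity is the tolerance of OrderRCD [1, Appendix D.3]. The proof is in Appendix B.

## 4 Lower Bound

We state the lower bound in normalized variables.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $6\le\ell_i\le\kappa$ for all $i$, and let $0\le\Delta\le\varepsilon/\kappa$. Consider the $1$-strongly convex, $\kappa$-smooth functions with coordinate constants $\ell_i$ and $f(0)-f^*\le Cd\varepsilon$. Suppose a randomized method makes at most $T$ calls to (2) and, for every such function and every adversary, finds an $\varepsilon$-solution with probability at least $1/2$. Then*
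$$T\ge\max\Big\{d,\ \frac{\kappa K^2\Delta^2}{\varepsilon^2\ln^C(d\kappa)}\Big\}.$$

The hard function contains a hidden linear term. At short distances the adversary erases this term. At long distances it is masked by a smooth random field that is part of $f$ itself. The proof is in Appendix C.

Since $HS\le\kappa dS$, the two noise terms differ by a factor of at most $dS/K^2$, up to logarithms. This factor is $1$ when the $\ell_i$ are equal, which always holds for $\alpha=0$.

**Corollary 4.2.** *Consider the standard class with $6\le\kappa\le d^2$ and $F_0\ge Cd\kappa\varepsilon$. Let $\Delta$ satisfy the hypotheses of both theorems. For success probability $2/3$, the optimal number of oracle calls is*
$$d\sqrt\kappa+d^2\kappa^2\Delta^2/\varepsilon^2,$$
*up to factors polylogarithmic in $F_0/\varepsilon$.*

*Proof.* Theorems 3.1 and 4.1 give everything except the lower bound $d\sqrt\kappa$. By [14, Corollary 2.4], randomized methods need $\Omega(d\min\{d,\sqrt\kappa\})$ exact values on $1$-strongly convex, $\kappa$-smooth functions with $\|x^*\|^2\le32\varepsilon$. Such functions have $f(0)-f^*\le16\kappa\varepsilon$, and two values determine a comparison. ∎

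## 5 Discussion

Theorem 3.1 covers both fixed and adaptive noise, whereas Theorem 4.1 uses an adversary with memory. For deterministic methods the lower bound also holds with a fixed function $\delta(x,y)$: such a method need not repeat a query, so the realized errors define that function. We do not claim sharpness for randomized methods facing only fixed noise.

For very unequal $\ell_i$, the factor $dS/K^2$ between our bounds remains open. The method needs the problem constants and upper bounds $F_0$ and $\Delta$. We have not optimized constants or logarithms. In particular, on the standard class with $\Delta=0$, the bound of [3] is smaller by logarithmic factors.

Our proof does not rely on the accelerated theorem of [1]. Appendix E of that paper merges the coefficients $2/\mu_{1-\alpha}$ and $2/L_{[1-\alpha]}$ of two terms with opposite signs, a step we could not justify. Theorem 3.1 with $\Delta=0$ establishes the claimed complexity by a different method.

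## 6 Conclusion

Acceleration with the Order Oracle does not require exact comparisons. On the standard class with $\kappa\le d^2$, it withstands adaptive errors up to $\varepsilon/(\sqrt d\,\kappa^{3/4})$, within logarithmic factors. Past that level, throughout the range of Corollary 4.2, the cost grows quadratically with the error.

# Appendix

## A Auxiliary Results

### A.1 Basic inequalities

**Smoothness.** A nonnegative $\Lambda$-smooth function $h$ satisfies $\|\nabla h\|^2\le2\Lambda h$. Hence $\sqrt h$ is $\sqrt{\Lambda/2}$-Lipschitz.

A convex function with coordinate constants $\ell_i$ is $S$-smooth, where $S=\sum_i\ell_i$. Indeed,
$$f(x+h)\le\sum_i\frac{\ell_i}Sf\Big(x+\frac S{\ell_i}h_i\mathbf e_i\Big)\le f(x)+\langle\nabla f(x),h\rangle+\frac S2\|h\|^2 .$$

**Gaussian inequalities [16].** Let $\zeta$ be Gaussian with covariance $\preceq\sigma^2I$. The Poincaré inequality gives $\operatorname{Var}h(\zeta)\le\sigma^2\,\mathbb E\|\nabla h(\zeta)\|^2$. If $h$ is $L$-Lipschitz, each tail of $h(\zeta)-\mathbb Eh(\zeta)$ beyond $t$ has probability at most $e^{-t^2/(2L^2\sigma^2)}$.

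Let a centered Gaussian process $X_t$ be indexed by a subset of a ball of radius $\mathsf R$ in $\mathbb R^n$. Suppose $\operatorname{Var}X_t\le\varsigma^2$ and $\operatorname{Var}(X_t-X_{t'})\le\varsigma^2\|t-t'\|^2$. Dudley's inequality gives
$$\mathbb E\sup_t|X_t|=O\big(\varsigma\sqrt{n\ln(2+\mathsf R)}\big).\tag{5}$$

Let $X\in\mathbb R^n$ be Gaussian with any mean and covariance $\succeq I$. Bounding its density by $(2\pi)^{-n/2}$ gives
$$\mathbb P(\|X\|^2\le tn)\le(et)^{n/2}.\tag{6}$$
For $t=1/25$ the right side is at most $e^{-n}$.

### A.2 The line search

The procedure $\mathrm{LS}$ repeats the following step $J=\lceil22\mathcal L\rceil$ times. It compares the two trisection points and discards the outer third next to the loser. At the end it compares the two remaining endpoints and returns the winner.

**Lemma A.1.** *If $f$ is convex and $S$-smooth and $I$ has length at most $5$, then*
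$$f(\mathrm{LS}(I))\le\min_If+(J+1)\Delta+\tfrac{25}2S(4/9)^J.$$

*Proof.* If $a$ beats $b$, then $f(b)\ge f(a)-\Delta$. By convexity, $f\ge f(b)-\Delta$ on the discarded third. Since $b$ is retained, each step raises the minimum by at most $\Delta$.

On the final segment, a minimizer is either an endpoint or a point with zero derivative along the segment. So the better endpoint is within $\frac S2(5(2/3)^J)^2$ of the minimum. The last comparison loses at most $\Delta$. ∎

## B Proof of Convergence for Algorithm 1

In Sections B.1–B.3, the function and the noise level are normalized, and $f(x_0)-f^*\le1$. We assume
$$1\le\Gamma^2\le\max\Big\{1,\frac H{K\mathcal L}\Big\},\qquad\Delta\le\frac{\bar\Delta}{50\mathcal L},\quad\text{where }\ \bar\Delta=c_0^2\Gamma\sqrt{\frac K{HS}}.\tag{7}$$
By (3), $\Gamma^2\le\min\{H/K,K/\mathcal L\}$ and $c_0^2K^{-3/2}\le\bar\Delta\le c_0^2$.

All searched segments have length at most $3+\sqrt2<5$. We have $(J+2)\Delta\le\bar\Delta/2$ and $\frac{25}2K^2(4/9)^J\le\frac12c_0^2K^{-3/2}$. Lemma A.1 therefore gives
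$$f(\mathrm{LS}(I))\le\min_If+\bar\Delta-\Delta.\tag{8}$$

The weights satisfy
$$\sum_iw_i\le\sum_i\Big(\sqrt{\ell_i}+\frac Kd\Big)=2K,\qquad\sum_i\frac{\ell_i}{w_i}\le\sum_i\Big(\sqrt{\ell_i}+\frac{\ell_iK}S\Big)=2K.\tag{9}$$

### B.1 The value of a segment

Fix an iteration $k$ and condition on the past. Define the nonnegative convex function
$$F(u)=F_k(u)=\min_{y\in I_k}f(y+Mu)-f^*.$$
Each function $u\mapsto f(y+Mu)$ has coordinate constants $\ell_i/w_i$. By (9) and $w_i\ge K/d$, its smoothness constant is at most $\min\{2K,\kappa d/K\}\le\Lambda:=2H/K$.

At every point, one of these functions touches $F+f^*$ from above. Since $F$ is convex, it is therefore differentiable and $\Lambda$-smooth. Applying coordinate smoothness to the touching function, one coordinate at a time, gives
$$\mathbb EF(a+\zeta)\le F(a)+Kt^2\tag{10}$$
for $\zeta\sim\mathcal N(0,t^2I)$. By Jensen's inequality, (10) extends to all centered Gaussians with covariance $\preceq t^2I$.

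Put $g=\nabla F(0)$, $Q(u)=F(u)-F(0)-\langle g,u\rangle\ge0$, and $G=c_0\Gamma$. For a centered Gaussian $\zeta$ with covariance $\preceq\sigma^2I$,
$$\mathbb E\|\nabla Q(\zeta)\|^2\le2\Lambda\,\mathbb EQ(\zeta)\le2\Lambda K\sigma^2=G^2.\tag{11}$$

Finally, put $q=M^{-1}(z_k-x^*)$. Since $z_k\in I_k$ and $\|z_k-x^*\|\le2\sqrt2$,
$$F(-q)=0,\qquad\|q\|\le3\sqrt{S/K}.\tag{12}$$

### B.2 One comparison

For one sample in step 2, write $s=s_j$, $\omega=\omega_j$ and $D=F(\sigma u)-F(\sigma u')$. By (8),
$$s=\operatorname{sign}D\quad\text{whenever }|D|>\bar\Delta.\tag{13}$$
We use no other property of $s$. Hence the next lemma also holds conditionally on all earlier samples.

**Lemma B.1.** *Suppose $F(0)\ge1/4$, and put $t=\|g\|+G$. Then*
$$\mathbb E[s\langle g,\omega\rangle]\ge\tfrac34t-6G,\qquad\mathbb E[s\langle q,\omega\rangle]\ge\frac1{300t}-\frac{c_0}\Gamma .$$

*Proof.* **First inequality.** Write $D=\sqrt2\sigma(\langle g,\omega\rangle+\epsilon)$. By the Poincaré inequality and (11),
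$$\mathbb E\epsilon^2=\sigma^{-2}\operatorname{Var}Q(\sigma u)\le G^2.$$
By (13), $sD\ge|D|-2\bar\Delta$. Therefore
$$s\langle g,\omega\rangle\ge|\langle g,\omega\rangle|-2|\epsilon|-\sqrt2\,\bar\Delta/\sigma .$$
The last term has size $2\sqrt2c_0\sqrt{K/S}\le3G$. So the expectation is at least $\sqrt{2/\pi}\,\|g\|-5G\ge\frac34t-6G$.

**Second inequality.** Let $\mathbf n=q/\|q\|$. We proceed in three steps.

*Step 1: $F$ increases along $\mathbf n$ at almost every probe.* Call $a$ *good* if $F(a)-F(a-q)\ge1/8$. For good $a$, convexity gives
$$F(a+\tau\mathbf n)\ge F(a)+\frac\tau{8\|q\|}\qquad(\tau\ge0).\tag{14}$$
Let $\zeta$ be a centered Gaussian with covariance $\preceq\sigma^2I$. By (7), $K\sigma^2\le c_0^2$ and $\Lambda\sigma^2\le c_0^2/\mathcal L$. Then (10) and (12) give $\mathbb E\sqrt{F(\zeta-q)}\le0.01$.

Also $\mathbb EF(\zeta)\ge1/4$ and $\operatorname{Var}\sqrt{F(\zeta)}\le\Lambda\sigma^2/2$, so $\mathbb E\sqrt{F(\zeta)}\ge0.49$. Since $0.39^2-0.11^2>1/8$, concentration with deviation $0.1$ shows that $\zeta$ is good except with probability
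$$p_0\le2e^{-1/(100\Lambda\sigma^2)}\le2e^{-10^4\mathcal L}.$$

*Step 2: reduction to near ties.* Put
$$\xi=\langle\omega,\mathbf n\rangle,\quad b=u-\frac{\xi\mathbf n}{\sqrt2},\quad b'=u'+\frac{\xi\mathbf n}{\sqrt2},\quad Z=F(\sigma b)-F(\sigma b'),\quad h=\frac\sigma{6\|q\|}.$$
The variable $\xi$ is standard normal and independent of $(b,b')$. The vectors $b,b'$ have covariance $\preceq I$ and share their $\mathbf n$-coordinate. Given that coordinate, they are independent and identically distributed. By (12), $\bar\Delta\le h/4$.

Outside an event $\mathcal B$ of probability at most $4p_0$, the four points $\sigma u,\sigma u',\sigma b,\sigma b'$ are good. Two applications of (14) then give
$$\operatorname{sign}(\xi)D\ge\operatorname{sign}(\xi)Z+h|\xi|.$$
Let $\psi(y)=1$ for $y>\bar\Delta$ and $\psi(y)=-1$ otherwise. By (13),
$$s\xi\ge|\xi|\,\psi\big(\operatorname{sign}(\xi)Z+h|\xi|\big)-2|\xi|\mathbf 1_{\mathcal B}.$$
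Average the factor $\psi$ over the sign of $\xi$. The average is $1$ if $h|\xi|-|Z|>\bar\Delta$, is $-1$ if $h|\xi|+|Z|\le\bar\Delta$, and is $0$ otherwise. It is therefore at least
$$\mathbf 1_{\{|Z|\le h/4\}}\big(\mathbf 1_{\{|\xi|>1/2\}}-\mathbf 1_{\{|\xi|\le1/4\}}\big).$$
We have $\mathbb E[|\xi|;|\xi|>1/2]>0.70$ and $\mathbb E[|\xi|;|\xi|\le1/4]<0.03$. Independence and Cauchy–Schwarz give
$$\mathbb E[s\xi]\ge\tfrac23\,\mathbb P(|Z|\le h/4)-4\sqrt{p_0}.\tag{15}$$

*Step 3: near ties are frequent.* By the Poincaré inequality and (11), $\operatorname{Var}F(\sigma b)\le\sigma^2t^2$. So an interval of length $4\sigma t$ contains $F(\sigma b)$ with probability at least $3/4$.

Split this interval into $\lceil96t\|q\|\rceil$ bins of length at most $h/4$. Since $t\|q\|\ge\langle g,q\rangle\ge F(0)\ge1/4$, there are at most $100t\|q\|$ bins.

If a bin has probability $\pi$, then both $F(\sigma b)$ and $F(\sigma b')$ fall in it with probability at least $\pi^2$. This follows from conditional independence and Jensen's inequality. Summing over bins and using Cauchy–Schwarz,
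$$\mathbb P(|Z|\le h/4)\ge\frac{9}{1600\,t\|q\|}.$$
Multiply (15) by $\|q\|$. The claim follows because $4\Gamma\|q\|\sqrt{p_0}\le12K\sqrt{p_0}\le c_0$. ∎

### B.3 One run

**Lemma B.2.** *We have $\mathbb EQ(-\gamma v)\le6mK\gamma^2$ and $\mathbb E\|M^{-1}v\|^2\le6mK$.*

*Proof.* Condition on the samples preceding $(s,\omega)$, and let $a$ be determined by them. The first-order remainder of $Q$ at $a$ is nonnegative. Its value at the increment $-\gamma s\omega$ is thus at most the sum of its values at $\pm\gamma\omega$. By (10), that sum has mean at most $2K\gamma^2$. Hence
$$\mathbb EQ(a-\gamma s\omega)\le Q(a)+\gamma\sqrt{2\Lambda Q(a)}+2K\gamma^2\le(1+\tfrac1m)Q(a)+3K\gamma^2,$$
where we used $m\Lambda/2\le K$. Similarly, by (9) and $mS/K\le K$,
$$\mathbb E\|a+sM^{-1}\omega\|^2\le\|a\|^2+2\sqrt{S/K}\,\|a\|+2K\le(1+\tfrac1m)\|a\|^2+3K.$$
Iterate each inequality from $a=0$, and use $\sum_{j<m}(1+1/m)^j\le2m$. ∎

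**Lemma B.3.** *Under (7), Algorithm 1 makes $O(K\Gamma^2\mathcal L)$ comparisons and returns a $\frac13$-solution with probability at least $\frac12$.*

*Proof.* The cost is $O(Nm\mathcal L)$, which is $O(K\Gamma^2\mathcal L)$ because $m\le K$. Define
$$\Phi_k=\tfrac12\|z_k-x^*\|^2+\Gamma^{-4}F_k(0),\qquad\Phi_0\le2 .$$
A point at distance more than $3$ from $x_0$ has gap greater than $1$. So the replacement in step 4 can only decrease $f$, and (8) gives
$$F_{k+1}(0)\le F_k(0)-\gamma\langle g,v\rangle+Q(-\gamma v)+\bar\Delta.$$
The ball in step 5 contains $x^*$, so
$$\tfrac12\|z_{k+1}-x^*\|^2\le\tfrac12\|z_k-x^*\|^2-\eta\langle q,v\rangle+\tfrac{\eta^2}2\|M^{-1}v\|^2.$$

Put $\varrho=c_0m/(K\Gamma^2)$. Since $H\le KS$ and $m\ge K^2/(2H)$, we have $\Gamma^{-4}\bar\Delta\le2c_0\varrho$. When $F_k(0)\ge1/4$, Lemmas B.1 and B.2 give
$$\mathbb E_k\Phi_{k+1}-\Phi_k\le\varrho\Big[\Big(-\frac\Gamma{300t}+c_0+3c_0\Big)+\Big(-\frac{3t}{4\Gamma}+6c_0+6c_0+2c_0\Big)\Big]\le-\frac\varrho{20}.$$
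The last step uses $\frac\Gamma{300t}+\frac{3t}{4\Gamma}\ge\frac1{10}$.

Let $\tau$ be the first $k$ with $F_k(0)<1/4$. Summing the drift gives $\mathbb E\min\{\tau,N\}\le40/\varrho\le N/2$. Thus $\tau<N$ with probability at least $1/2$, and in that case $y_\tau$ has gap at most $1/4+\bar\Delta$.

The tournament loses at most $\lceil\log_2N\rceil\Delta\le18\mathcal L\Delta\le\bar\Delta$. Finally, $1/4+2\bar\Delta<1/3$. ∎

### B.4 Proof of Theorem 3.1

Every stage has $E>\varepsilon$. The noise hypothesis and (4) therefore imply (7) for the normalized noise level $\Delta/E$.

Suppose a stage starts with gap at most $E$. Lemma B.3 applies to each run conditionally on the past. Except with probability $2^{-r}\le\beta/R$, some output has gap at most $E/3$.

In a round-robin tournament, a player with the most wins beats every other player directly or through one intermediary. The selected point thus has gap at most $E/3+2\Delta\le E/2$. A union bound over the stages proves the accuracy claim.

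A stage costs $O(rK\Gamma^2\mathcal L+r^2)$ comparisons. The scales decrease geometrically, so $\sum K\Gamma^2=O(KR+\mathcal L^2HS\Delta^2/\varepsilon^2)$. ∎

## C Proof of Theorem 4.1

Symbols introduced here are independent of those in Section 3 and Appendix B.

### C.1 Preliminary reductions

First take $f=\frac12\|x-\theta\|^2$ with $\theta$ uniform on $\{0,\pm3\sqrt\varepsilon\}^d$, and use exact answers. The sets of $\varepsilon$-solutions are disjoint. For each random seed the method has at most $3^T$ outputs, so it succeeds with probability at most $3^{T-d}$. Hence $T\ge d$.

Let $\lambda=\lceil C_1\ln(d\kappa)\rceil$. We choose large absolute constants $C_1,C_2,C_3$, in this order. Exponents written $O(1)$ do not depend on $C_2$ or $C_3$. It suffices to derive a contradiction from
$$T\le\lambda^{-C_3}\kappa K^2\Delta^2/\varepsilon^2.$$

Sort the $\ell_i$ in decreasing order, choose $p$ maximizing $p\sqrt{\ell_p}$, and put $\ell=\ell_p$. Then $K\le(1+\ln d)\,p\sqrt\ell$, and so $p\le T\le\lambda^{2-C_3}p^2\ell/\kappa$. With $n=\lfloor p\ell/(2\kappa)\rfloor$, it follows that
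$$\lambda^{C_3-3}\le n\le\frac p2,\qquad T\le\lambda^{3-C_3}np\Big(\frac{\kappa\Delta}\varepsilon\Big)^2\le d^2,\qquad\frac1{d\kappa}\le\frac\Delta\varepsilon\le\frac1\kappa.\tag{16}$$

The rescaling $f\mapsto c^2f(\cdot/c)$ lets us assume $\varepsilon=p/1600$. We build the function on the first $p$ coordinates. The known term $\frac12\sum_{i>p}x_i^2$ is added to both $f$ and its surrogate $\tilde f$ below, and we omit it from the notation.

### C.2 The hard function

**Lemma C.1.** *There is a smooth, locally finite partition of unity $(\varphi_\nu)$ on $\mathbb R^\lambda$ with these properties. Each support lies in a unit cube. Each point lies in at most $\lambda+1$ supports. Derivatives of order at most three have norm $\lambda^{O(1)}$.*

*Proof.* We use the standard shifted grids. Let $h=1/(2\lambda+2)$. Take a smooth $b:\mathbb R\to[0,1]$ that is compactly supported in $(0,1)$, equals $1$ on $[h,1-h]$, and has $|b^{(i)}|=O(h^{-i})$ for $i\le3$. Consider the functions
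$$w\mapsto\prod_ib\Big(w_i-z_i-\frac s{\lambda+1}\Big),\qquad z\in\mathbb Z^\lambda,\ s\in\{0,\dots,\lambda\}.$$
For fixed $s$ their supports are disjoint. Each coordinate $w_i$ is at distance less than $h$ from $\mathbb Z+s/(\lambda+1)$ for at most one $s$. So one of the functions equals $1$ at $w$, and their sum lies in $[1,\lambda+1]$. Divide by this sum. ∎

Put
$$a=\frac\kappa{24p},\qquad R=p^2,\qquad\rho_j=\frac{2^j\Delta\sqrt n}{\lambda^2},\qquad\tau=\frac{a\Delta}{\lambda^{C_2}}.$$
Note that $a\Delta=\kappa\Delta/(38400\,\varepsilon)\le1$. Let $J$ be the least integer with $\rho_J\ge R\sqrt n$. By (16), $1\le J=O(\lambda)$.

Let $A\in\mathbb R^{n\times p}$ and $G_1,\dots,G_B\in\mathbb R^{\lambda\times n}$ have independent standard Gaussian entries. The integer $B\ge100\cdot3^T$ will be taken as large as needed. Let $P$ be the orthogonal projection onto $\ker A$, and given $A$ draw $\theta\sim\mathcal N(0,P)$.

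For $0\le j<J$, put $\varphi_{k,j,\nu}(y)=\varphi_\nu(G_ky/\rho_j)$. At level $J$, use the single function $\varphi_{k,J,0}\equiv1$. For $\iota=(k,j,\nu,\nu')$ with $0\le j<J$, put $\psi_\iota=\varphi_{k,j,\nu}\,\varphi_{k,j+1,\nu'}$. With independent standard Gaussians $\xi_\iota$, define
$$W(y)=\frac\tau{\sqrt B}\sum_\iota\rho_j\,\xi_\iota\,\psi_\iota(y),$$
$$f(x)=\|x\|^2+a\|Ax\|^2+\chi(x)\big(W(Ax)-\langle\theta,x\rangle\big).$$
Here $\chi$ is a smooth cutoff with values in $[0,1]$. It equals $1$ for $\|x\|\le R/2$ and $0$ for $\|x\|\ge R$, and $\|\nabla^i\chi\|=O(R^{-i})$ for $i=1,2$.

**Lemma C.2.** *With probability at least $0.98$, $f$ belongs to the class of Theorem 4.1 and $2Px^*=\theta$.*

*Proof.* With probability at least $0.99$, we have $\|A\|^2\le4p$, $\max_i\|A\mathbf e_i\|^2\le4n$, $\|\theta\|^2\le4p$, and
$$\frac1B\sum_k\|G_kv\|^6\le2\lambda^3\quad\text{for all unit }v.$$
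The first three bounds follow from standard Gaussian tail estimates and (16). The last holds for large $B$ by the law of large numbers, applied to the coefficients of this polynomial in $v$.

Condition on these bounds. At most $(\lambda+1)^2$ terms of $W$ are active at a point for each pair $(k,j)$. For $0\le i\le3$ and unit $v_1,\dots,v_i$, the chain rule and Hölder's inequality give
$$\operatorname{Var}\big(\nabla^iW(y)[v_1,\dots,v_i]\big)\le\varsigma_i^2:=\lambda^{O(1)}\tau^2\sum_{j<J}\rho_j^{2-2i}.$$
We use the same prefactor for all $i$, so $\varsigma_{i+1}\le\varsigma_i/\rho_0$.

For $i\le2$, consider the process $\nabla^iW(y)[v,\dots,v]$ on $\|y\|\le2\sqrt pR$, $\|v\|\le1$. Its increments have standard deviation at most $\varsigma_i(\|y-y'\|/\rho_0+2\|v-v'\|)$. By (5), its expected supremum in absolute value is $O(\varsigma_i\sqrt{n\lambda})$.

For $i=0,1,2$, this bound is at most $\lambda^{O(1)}\tau$ times $nR$, $\sqrt n$ and $1/\Delta$, respectively. Take $C_2$ large. By Markov's inequality, with conditional probability at least $0.99$,
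$$|W|\le pR,\qquad\|\nabla W\|\le\sqrt p,\qquad\|\nabla^2W\|\le a\qquad\text{on }\|y\|\le2\sqrt pR.$$

On $\|x\|\le R$, the function $W(Ax)-\langle\theta,x\rangle$ now has absolute value at most $3pR$ and gradient norm at most $4p$. The terms of $\nabla^2f$ containing derivatives of $\chi$ therefore have total norm $O(p/R)\le1$. Consequently
$$I\preceq\nabla^2f\preceq3I+3aA^\top A .$$
The upper matrix has norm at most $3+\kappa/2\le\kappa$ and diagonal entries at most $3+\ell/4\le\ell$.

Since $\|\nabla f(0)\|\le4p$, we get $f(0)-f^*\le8p^2=O(d\varepsilon)$ and $\|x^*\|\le4p<R/2$. Applying $P$ to $\nabla f(x^*)=0$ gives $2Px^*=\theta$. ∎

### C.3 The adversary

The adversary assigns a surrogate value $\tilde f(x)$ to each queried point in turn. If $\|x\|\ge R$, it uses $\tilde f(x)=f(x)$, which involves neither $\theta$ nor $\xi$.

For the other points it maintains a list $\mathcal X$ and a subspace $V$, both initially $\{0\}$. It also keeps *anchors* $r_{k,j,\nu}$, with $r_{k,J,0}=0$, and a list of real numbers called *records*. A point $x$ is processed as follows.

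1. Add $x$ to $\mathcal X$. While some difference $z$ of two points of $\mathcal X$ has $\operatorname{dist}(z,V)>5\|Az\|/\sqrt n$, enlarge $V$ by the first such $z$ and record $\langle\theta,z\rangle$.
2. If $\varphi_{k,j,\nu}(Ax)>0$ and $r_{k,j,\nu}$ is undefined, set $r_{k,j,\nu}=x$.
3. For each index $\iota$ not met before with $\psi_\iota(Ax)>0$, record
$$Y_\iota=\xi_\iota-\langle\theta,c_\iota\rangle,\qquad c_\iota=\frac{r_{k,j,\nu}-r_{k,j+1,\nu'}}{\tau\rho_j\sqrt B}.$$
4. Let $\bar\theta$ be the Gaussian conditional mean of $\theta$ given the records, computed as if the recorded functionals were fixed. Put $\hat x=\frac1B\sum_{k,\nu}\varphi_{k,0,\nu}(Ax)\,r_{k,0,\nu}$ and
$$\tilde f(x)=f(x)+\chi(x)\langle\theta-\bar\theta,\,x-\hat x\rangle .$$

We first analyze the *ideal* oracle, which answers $\operatorname{sign}[\tilde f(x)-\tilde f(y)]$.

Each level is a partition of unity, so the sum over levels telescopes to $\frac\tau{\sqrt B}\sum_\iota\rho_j\psi_\iota(Ax)c_\iota=\hat x$. Therefore
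$$\tilde f(x)=\|x\|^2+a\|Ax\|^2+\chi(x)\Big(\frac\tau{\sqrt B}\sum_\iota\rho_j\psi_\iota(Ax)Y_\iota-\langle\bar\theta,x-\hat x\rangle\Big).$$
Given the method's seed, $A$ and $(G_k)$, all answers are thus functions of the records.

Each record is a linear functional of $(\theta,\xi)$ selected using earlier records. By induction, the conditional law of $\theta$ is the same as for fixed functionals. It is Gaussian with mean $\bar\theta$, supported on $\bar\theta+U$, where $U=\ker A\cap V^\perp$. Its covariance on $U$ is
$$\Big(I_U+\sum_{\iota\text{ recorded}}(\Pi_Uc_\iota)(\Pi_Uc_\iota)^\top\Big)^{-1},\tag{17}$$
where $\Pi_U$ is the orthogonal projection onto $U$. Note that $\|\Pi_Uz\|\le\operatorname{dist}(z,V)$ for every $z$.

Let $D_k\ge1$ be the least number such that $\|Az\|\le D_k\|G_kAz\|$ for all differences $z$ of points in the final list $\mathcal X$.

**Lemma C.3.** *Fix the seed. With probability at least $0.98$ over $A$ and $(G_k)$, every possible answer sequence has $\dim V\le p/8$ and $\frac1B\sum_kD_k^2\le4$.*

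*Proof.* There are at most $3^T$ answer sequences, and each determines a list of at most $2T+1$ points.

Let $h=\lceil p/8\rceil$. If $\dim V\ge h$, there are linearly independent differences $z_1,\dots,z_h$ with
$$\|Az_i\|<\tfrac{\sqrt n}5\,t_i,\qquad t_i=\operatorname{dist}(z_i,\operatorname{span}\{z_1,\dots,z_{i-1}\}).$$
Fix the vectors $z_i$. Given $Az_1,\dots,Az_{i-1}$, the vector $Az_i$ is Gaussian with covariance $t_i^2I_n$. By (6), all $h$ inequalities hold with probability at most $e^{-nh}$. By (16), the union bound $3^T(2T+1)^{2h}e^{-nh}$ is below $0.01$.

Now fix $A$ and an answer sequence. For $s\ge1$, (6) gives
$$\mathbb P(D_k>s)\le(2T+1)^2\big(e/(\lambda s^2)\big)^{\lambda/2}\le s^{-\lambda}.$$
So $\mathbb ED_k^2\le\mathbb ED_k^4\le2$. The $D_k$ are independent, and Chebyshev's inequality gives $\mathbb P(\frac1B\sum_kD_k^2>4)\le1/B$. A union bound over answer sequences finishes the proof. ∎

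### C.4 Completing the proof

Condition on the seed and on matrices satisfying Lemma C.3. Suppose $x$ is being processed and $\varphi_{k,j,\nu}(Ax)>0$. For $j<J$, Lemma C.1 gives $\|G_kA(x-r_{k,j,\nu})\|\le\sqrt\lambda\,\rho_j$. Step 1 then ensures
$$\operatorname{dist}(x-r_{k,j,\nu},V)\le5D_k\rho_j\sqrt{\lambda/n}.\tag{18}$$
This also holds for $j=J$, because $\|x\|\le R\le\rho_J/\sqrt n$. It remains true as $V$ grows.

**The errors are admissible.** Averaging (18) at $j=0$ gives $\operatorname{dist}(x-\hat x,V)\le10\Delta\lambda^{-3/2}$. By (17), given the current records, $\tilde f(x)-f(x)$ is a centered Gaussian with at most this standard deviation. All $2T$ errors are therefore at most $\Delta/2$ in absolute value, except with probability $4Te^{-\lambda^3/800}\le0.01$.

The actual adversary uses
$$\delta=\big(\tilde f(x)-f(x)\big)-\big(\tilde f(y)-f(y)\big),$$
clipped to $[-\Delta,\Delta]$. This depends only on $(A,(G_k),\theta,\xi)$ and the queries so far. Outside the exceptional event, its answers agree with those of the ideal oracle.

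**The minimizer stays hidden.** Applying (18) to the two anchors in $c_\iota$ gives
$$\|\Pi_Uc_\iota\|^2\le\frac{225\lambda D_k^2}{n\tau^2B}.$$
For each $k$, a point creates at most $J(\lambda+1)^2$ records in step 3. By (16), for large $C_3$,
$$\sum_{\iota\text{ recorded}}\|\Pi_Uc_\iota\|^2\le\frac{\lambda^{O(1)}T}{n\tau^2}\le\lambda^{O(1)+2C_2-C_3}\,p\le\frac p8 .$$
So at most $p/8$ eigenvalues of the sum in (17) exceed $1$. Also $\dim U\ge p-n-p/8\ge3p/8$. The final conditional covariance of $\theta$ is thus at least $\frac12I$ on a subspace of dimension at least $p/4$.

The output $x_{\rm out}$ of the ideal interaction is determined by the records. By (6), except with probability $e^{-p/4}\le0.01$,
$$\|2Px_{\rm out}-\theta\|^2>p/200.$$
On the event of Lemma C.2, strong convexity then gives
$$f(x_{\rm out})-f^*\ge\tfrac12\|P(x_{\rm out}-x^*)\|^2=\tfrac18\|2Px_{\rm out}-\theta\|^2>\frac p{1600}=\varepsilon .$$

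The exceptional probabilities sum to less than $0.1$. Hence, with probability above $0.9$, the function is admissible and the method fails against the actual adversary. By averaging, some fixed admissible function and its adversary make the method fail with probability above $0.9$ over its seed. This contradicts the assumed success probability. ∎
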